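# Projected Variational Bounds from a Single Hashing Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Random parity constraints turn variational lower bounds into estimates of the marginal likelihood with guaranteed accuracy. For a model with $n$ binary latent variables, Grover and Ermon showed that a suitable number of constraints gives an estimate within a factor $O(n)$ with high probability. Their proof relies on the WISH theorem for discrete integration, which analyzes every number of constraints at once. We give a short, self-contained proof that fixes this number before sampling. The lower bound then follows from a harmonic sum, one application of Chebyshev's inequality, and a majority vote. The argument also improves the lower bounds by a factor of four and removes the dependence on $n$ from the number of repetitions.

## 1 Introduction

The marginal likelihood of a discrete latent variable model is a sum with exponentially many terms. Variational inference replaces the sum by an optimization problem, whose value can be far too small. Building on Hsu, Achim and Ermon [6], Grover and Ermon [4] showed how to control this loss: restrict the latent state by $k$ random parity constraints, solve the restricted problem, and rescale by $2^k$. For some *level* $k$, the median of a few such estimates lies between $p_\theta(\mathbf{x})/(32(n+1))$ and $4p_\theta(\mathbf{x})$ with high probability.

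The existing proof first shows that a weighted sum of random estimates from all $n+1$ levels approximates $p_\theta(\mathbf{x})$ within a constant factor. This step is imported from the analysis of the WISH algorithm [3]. The proof then discards every term except the largest.

We apply the pigeonhole principle at the start, to the probabilities themselves. This selects a single set of heavy states, and it remains only to show that one of them is likely to satisfy the constraints. The contributions are as follows:

1. We prove Theorems 3.1 and 3.2 of [4] using only the inequalities of Jensen, Markov and Chebyshev.
2. We obtain an explicit, nonrandom level $k^\star$. The constants $32$ and $64$ become $8$ and $16$, and $8\log(1/\Delta)$ repetitions suffice.
3. We correct one detail of the statement. Theorem 3.2 of [4] is printed with $k^\star>0$, although its proof allows $k^\star=0$. Section 4 shows that zero must be allowed.

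## 2 Background setup

Fix a model $p_\theta$ with latent state $\mathbf{z}\in\{0,1\}^n$, $n\ge1$, and an observation $\mathbf{x}$. Write

$$
w(\mathbf{z})=p_\theta(\mathbf{x},\mathbf{z}),\qquad p=p_\theta(\mathbf{x})=\sum_{\mathbf{z}}w(\mathbf{z}).
$$

We take $p>0$, since otherwise every estimate below is zero. Logarithms are natural. This section defines the estimates and proves three standard facts.

### 2.1 Random projections

For $k\in\{0,\dots,n\}$, draw $A\in\{0,1\}^{k\times n}$ and $b\in\{0,1\}^k$ uniformly and independently. They define the *bucket* $B=\{\mathbf{z}:A\mathbf{z}=b \bmod 2\}$, which is the whole space when $k=0$. For $\mathbf{z}\ne\mathbf{z}'$,

$$
\mathbb{P}[\mathbf{z}\in B]=2^{-k},\qquad \mathbb{P}[\mathbf{z},\mathbf{z}'\in B]=4^{-k}. \tag{1}
$$

Indeed, given $A$, the event $b=A\mathbf{z}$ has probability $2^{-k}$. For both states to lie in $B$ we also need $A(\mathbf{z}+\mathbf{z}')=0 \bmod 2$. This has probability $2^{-k}$, because a nonempty sum of independent uniform columns is uniform.

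### 2.2 Projected variational inference

**Assumption 2.1.** *The variational family $\mathcal{Q}$ contains every point mass.*

**Definition 2.1.** *The projected variational value $\gamma^k$ of the bucket $B$ is given by*

$$
\log\gamma^k=\sup_{q\in\mathcal{Q}:\ q(B)=1}\ \mathbb{E}_q\left[\log\frac{w(\mathbf{z})}{q(\mathbf{z})}\right],
$$

*with $\gamma^k=0$ if $B$ is empty. The values of $T\ge1$ independent buckets are denoted $\gamma_1^k,\dots,\gamma_T^k$.*

This is Definition 3.1 of [4] with the condition $q(B)=1$ written out. The proofs in [4] use this condition when they express $\gamma^k$ through the KL divergence to the projected posterior.

All we need to know about $\gamma^k$ is that

$$
w(\mathbf{z})\le\gamma^k\ \text{ for every }\mathbf{z}\in B,\qquad\text{and}\qquad \gamma^k\le\sum_{\mathbf{z}\in B}w(\mathbf{z}). \tag{2}
$$

For the first inequality, take $q$ to be the point mass at $\mathbf{z}$. The second is Jensen's inequality: $\mathbb{E}_q\log(w/q)\le\log\mathbb{E}_q[w/q]\le\log\sum_{\mathbf{z}\in B} w(\mathbf{z})$. Both remain true if $\mathcal{Q}$ depends on $(A,b)$, as in the algorithm of [4], provided it contains the point masses on $B$.

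### 2.3 Majority voting

Suppose $T$ independent events each have probability at most $1/4$, and let $X$ count those that occur. Markov's inequality applied to $3^X$ gives

$$
\mathbb{P}[X\ge T/2]\le 3^{-T/2}(3/2)^T=(3/4)^{T/2}\le e^{-T/8}. \tag{3}
$$

## 3 Analysis using a single level

### 3.1 Choosing the level

List the states as $\mathbf{z}_1,\dots,\mathbf{z}_{2^n}$ so that their weights satisfy $w_1\ge\dots\ge w_{2^n}$.

**Definition 3.1.** *Let $r$ be an index maximizing $r\,w_r$, and set*

$$
k^\star=\lfloor\log_2(1+r/4)\rfloor.
$$

Since $1\le r\le 2^n$, we have $0\le k^\star\le n$. The $r$ heaviest states each weigh at least $w_r$, and $k^\star$ is small enough that a bucket usually contains one of them. The rescaled estimate is then at least $rw_r/8$, and a harmonic sum shows that $rw_r\ge p/(n+1)$. Appendix A.1 gives the calculation.

**Lemma 3.1.** *A single projection at level $k^\star$ satisfies*

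$$
\mathbb{P}\left[2^{k^\star}\gamma^{k^\star}<\frac{p}{8(n+1)}\right]\le\frac14.
$$

### 3.2 Guarantees on the marginal likelihood

#### 3.2.1 Bounds for the mean

**Definition 3.2.** *The mean estimator is $\mathcal{L}_\mu^{k,T}=\frac{2^k}{T}\sum_{t=1}^T\gamma_t^k$.*

**Theorem 3.1.** *For all $k$ and $T$, we have $\mathbb{E}[\mathcal{L}_\mu^{k,T}]\le p$. If $\Delta>0$ and $T\ge8\log(1/\Delta)$, then with probability at least $1-\Delta$,*

$$
\mathcal{L}_\mu^{k^\star,T}\ge\frac{p}{16(n+1)}.
$$

*Proof sketch:* The expectation bound follows from Eqs. (1) and (2). With high probability, most trials reach the threshold in Lemma 3.1, so their mean reaches half of it. The full proof is in Appendices A.2 and A.4.

#### 3.2.2 Bounds for the median

**Definition 3.3.** *The median estimator is $\mathcal{L}_{Md}^{k,T}=2^k\,\mathrm{Median}(\gamma_1^k,\dots,\gamma_T^k)$. For even $T$, the median may be any value between the two middle ones.*

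**Theorem 3.2.** *If $\Delta>0$ and $T\ge8\log(1/\Delta)$, then with probability at least $1-2\Delta$,*

$$
4p\ \ge\ \mathcal{L}_{Md}^{k^\star,T}\ \ge\ \frac{p}{8(n+1)}.
$$

*Proof sketch:* A single trial violates each bound with probability at most $1/4$, by Markov's inequality and Lemma 3.1 respectively. Eq. (3) passes both bounds to the median. The full proof is in Appendices A.3 and A.4.

The hypothesis in [4] is $T\ge\frac1\alpha\log(2n/\Delta)$ for some constant $\alpha>0$. Both theorems of that paper therefore follow with $\alpha=1/8$ and $k^\star\in\{0,\dots,n\}$.

## 4 Scope of the guarantees

The proofs of Theorems 3.1 and 3.2 do not use this section.

**Level zero must be allowed.** The proof in [4] chooses its level from $\{0,\dots,n\}$, and the corresponding theorem in [6] has no positivity condition. The printed condition $k^\star>0$ is false in general.

To see this, suppose $p-w_1<2^{-n}p/(32(n+1))$ and let $T$ be odd. By Eq. (2), any bucket that misses $\mathbf{z}_1$ has $2^k\gamma^k<p/(32(n+1))$. The median can reach this threshold only if most buckets contain $\mathbf{z}_1$. That has probability exactly $1/2$ for $k=1$, and at most $e^{-T/8}$ for each $k\ge2$ by Eq. (3). So the probability that any $k\in\{1,\dots,n\}$ works is at most $1/2+ne^{-T/8}$. For $\Delta=1/8$ and large $T$, this is less than $1-2\Delta$.

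A positive level does exist unless the posterior is concentrated on very few states. If the three heaviest states have total weight at most $3p/4$, choose $r$ to maximize $rw_r$ over $r\ge4$. Then $k^\star\ge1$, and summing over $j\ge4$ in Eq. (4) below gives $p/4\le(n+1)rw_r$. The rest of the proof is unchanged and gives the printed statements, with constants $32$ and $64$.

**The level need not be known.** The upper bound in Appendix A.3 holds at every level. By a union bound, $\max_k\mathcal{L}_{Md}^{k,T}$ satisfies both inequalities of Theorem 3.2 with probability at least $1-(n+2)e^{-T/8}$. This is at least $1-2\Delta$ when $T\ge8\log(2n/\Delta)$.

**The median can lose a factor of order $n$.** Let $\mathcal{Q}$ consist of the point masses and let $w_j=c/j$, so that $p\ge cn\log2$. The event $2^k\gamma^k>4c$ requires $\mathbf{z}_j\in B$ for some $j<2^k/4$, which has probability at most $1/4$. By Eq. (3), all $n+1$ median estimators are at most $4c\le4p/(n\log2)$ with probability at least $1-(n+1)e^{-T/8}$.

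## 5 Discussion and related work

The closest earlier result is Theorem 1 of Hsu, Achim and Ermon [6] for partition functions, which Grover and Ermon [4] adapted to latent variable models. These are the only earlier proofs we know of, and both rest on Theorem 1 of Ermon, Gomes, Sabharwal and Selman [3]. With that theorem's proof included, their lower bound takes five steps:

1. Bracket the total weight by sums of dyadic quantiles.
2. Trap the median between two quantiles at every level, and take a union bound.
3. Compare the two resulting shifted sums.
4. Restate the approximation in terms of KL divergences.
5. Extract the largest of the $n+1$ random terms.

Our proof keeps one side of step 2, at one level. Eq. (2) and a one-line harmonic sum replace the rest. Later work on WISH, such as [2], reduces the number of optimization queries needed for a constant-factor approximation. The theorems here need no such approximation.

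The individual tools are not new. The use of pairwise independence to show that a random bucket meets a large set comes from hashing-based counting and isolation [7, 8], and [3] applies it to the heaviest states. Our upper bounds and majority vote follow [4, 6]. Eq. (4) is the standard comparison between the $\ell_1$ and weak $\ell_1$ norms. It is also familiar from pricing, where a single price collects a logarithmic fraction of the buyers' total value [1, 5]. Our contribution is to use that inequality to choose the level in advance, which makes the WISH theorem unnecessary.

As in [4], the lower bounds concern optimal solutions of the projected problems. They do not say that such solutions can be found efficiently.

## A Appendix

### A.1 Proof of Lemma 3.1

Write $k=k^\star$. By its definition, $2^k-1\le r/4$ and $2^k>r/8$. The choice of $r$ gives $w_j\le rw_r/j$ for every $j$, so

$$
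p=\sum_{j=1}^{2^n}w_j\le rw_r\sum_{j=1}^{2^n}\frac1j\le(n+1)\,rw_r. \tag{4}
$$

Let $N$ count the states among $\mathbf{z}_1,\dots,\mathbf{z}_r$ that lie in $B$. By Eq. (1), $N$ has mean $r2^{-k}$ and variance $r2^{-k}(1-2^{-k})$. Chebyshev's inequality gives

$$
\mathbb{P}[N=0]\le\frac{\mathrm{Var}(N)}{(\mathbb{E}N)^2}=\frac{2^k-1}{r}\le\frac14.
$$

If $N\ge1$, then $\gamma^k\ge w_r$ by Eq. (2), and hence

$$
2^k\gamma^k\ge\frac{rw_r}{8}\ge\frac{p}{8(n+1)}. \qquad\square
$$

### A.2 Proof of Theorem 3.1: Upper bound for the mean

For every $k$, Eqs. (1) and (2) give

$$
\mathbb{E}[\mathcal{L}_\mu^{k,T}]=\mathbb{E}[2^k\gamma^k]\le2^k\sum_{\mathbf{z}}w(\mathbf{z})\,\mathbb{P}[\mathbf{z}\in B]=p. \tag{5}
$$

### A.3 Proof of Theorem 3.2: Upper bound for the median

Fix any $k$. By Eq. (5) and Markov's inequality, $\mathbb{P}[2^k\gamma_t^k>4p]\le1/4$ for each $t$. By Eq. (3), with probability at least $1-e^{-T/8}$, more than half of the values $2^k\gamma_t^k$ are at most $4p$. In that case $\mathcal{L}_{Md}^{k,T}\le4p$.

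### A.4 Proof of Theorems 3.1 and 3.2: Lower bounds

By Lemma 3.1 and Eq. (3), with probability at least $1-e^{-T/8}$, more than half of the values $2^{k^\star}\gamma_t^{k^\star}$ are at least $p/(8(n+1))$. The others are nonnegative, so on this event

$$
\mathcal{L}_{Md}^{k^\star,T}\ge\frac{p}{8(n+1)}\qquad\text{and}\qquad\mathcal{L}_\mu^{k^\star,T}\ge\frac{p}{16(n+1)}.
$$

When $T\ge8\log(1/\Delta)$, we have $e^{-T/8}\le\Delta$. This completes the proof of Theorem 3.1, and a union bound with Appendix A.3 completes the proof of Theorem 3.2. $\square$
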